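# AN ELEMENTARY PROOF OF COWLES' LOWER CLOSURE THEOREM FOR LAGRANGE PROBLEMS WITH DISTRIBUTED AND BOUNDARY CONTROLS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper gives a short, self-contained proof of the lower closure theorem of Cowles [8, Theorem 4.1], with no added hypothesis. The theorem concerns problems with closed constraints, continuous data, and cost integrands with an integrable lower bound. The states converge strongly in $L_1$. Of the $r$ right-hand sides of the state equations, $\rho$ converge weakly and the rest strongly. Under Cowles' property $Q(\rho+1)$, the limit is produced by a measurable control whose cost does not exceed the lower limit of the costs, assumed finite.

Cowles, following Cesari [5], takes mean values over shrinking cubes. This calls for the theorems of Lusin and Egorov, differentiation of multiple integrals, a Lebesgue decomposition of the limiting cost, and charts on the boundary. The simplest later method known to us is that of Berkovitz [3] and Cesari [6,7]. It uses Mazur's theorem to form strongly convergent convex combinations and extracts from these a further subsequence converging almost everywhere. It then applies Fatou's lemma and the McShane–Warfield theorem [10]. Other approaches to lower closure use Young measures [1] or Komlós' theorem [2].

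We return to mean values, but take them over sets that do not shrink. Property $Q(\rho+1)$ itself supplies a countable partition of the domain, and on each piece the desired inequality is a comparison of two points of $E^{r+1}$. No new sequence is constructed and no error term is estimated. None of the tools listed above is used. We need only almost everywhere convergent subsequences, monotone convergence, and the fact that a closed convex set in Euclidean space contains the mean of any integrable function with values in it.

Several ingredients are old. Roskovec and Soudský [12] combine partitions and Jensen's inequality, together with the theorems of Lusin and Egorov, to prove lower semicontinuity for continuous convex integrands. Adding local inequalities over disjoint sets is standard [4], and so is encoding the constraints in an extended-valued integrand [7,11]. Lemma 2.2 is proved by the argument of Kuratowski and Ryll-Nardzewski [9]. The step we have not seen elsewhere is the covering (3.5) and its use.

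After two lemmas (§2), we prove lower closure for one finite measure (§3). Cowles' theorem follows by applying this result to the domain and to the boundary (§4).

## 2. A SEPARATION LEMMA AND A SELECTION LEMMA

Let $T\subset E^\nu$, and let $\mu$ be a finite measure on $T$ for which the relatively Borel sets are measurable. Let $A\subset E^\nu\times E^s$ and $M\subset A\times E^m$ be closed, with sections
$$A(t)=\{y\mid (t,y)\in A\},\qquad U(t,y)=\{u\mid (t,y,u)\in M\}.$$
Let $f=(f_0,\dots,f_r)$ be continuous on $M$. For $(t,y)\in A$, let $Q(t,y)$ be the set of all $z=(z^0,\dots,z^r)$ such that, for some $u\in U(t,y)$,
$$z^0\ge f_0(t,y,u),\qquad z^i=f_i(t,y,u),\quad i=1,\dots,r. \tag{2.1}$$
These are the sets $\tilde{\tilde Q}(t,y)$ of [8]. Let $Q(t_0,y_0;\epsilon)$ be the union of the $Q(t,y)$ over all $(t,y)\in A$ within distance $\epsilon$ of $(t_0,y_0)$.

Fix an integer $\rho$ with $0\le\rho\le r$. The sets $Q(t,y)$ have *property $Q(\rho+1)$ on $A$* if, for all $(t_0,y_0)\in A$ and $z_0\in E^{r+1}$,
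$$
\begin{aligned}
&Q(t_0,y_0)\cap\{z\mid z^i=z_0^i,\ i>\rho\}\\
&\qquad=\bigcap_{\epsilon,\beta>0}\operatorname{cl\,co}\Big[Q(t_0,y_0;\epsilon)\cap\{z\mid |z^i-z_0^i|\le\beta,\ i>\rho\}\Big].
\end{aligned}\tag{2.2}
$$

Write $w(z)=(z^{\rho+1},\dots,z^r)$. This variable is absent when $\rho=r$. A *box* is a product of bounded open intervals with rational endpoints, so there are countably many boxes. For a box $O$ of $(t,y,w)$-space, put
$$C(O)=\operatorname{cl\,co}\{z\mid z\in Q(t,y)\text{ and }(t,y,w(z))\in O\text{ for some }(t,y)\in A\}.$$
The set $C(O)$ has the *upper set property*: its points remain in it when $z^0$ is increased. Indeed, such a translation maps the set in braces into itself, and hence does the same to its closed convex hull.

**Lemma 2.1.** *Assume property $Q(\rho+1)$ on $A$. If $(t_0,y_0)\in A$ and $z_0\notin Q(t_0,y_0)$, there are boxes $O\ni(t_0,y_0,w(z_0))$ and $W\ni z_0$ with $W\cap C(O)=\emptyset$. Consequently the set*
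$$S=\{(t,y,z)\mid (t,y)\in A,\ z\in Q(t,y)\}$$
*is closed.*

*Proof.* For some $\epsilon,\beta$, the closed convex hull in (2.2) omits $z_0$, and therefore misses a box $W\ni z_0$. That hull contains $C(O)$ for any box $O\ni(t_0,y_0,w(z_0))$ of diameter less than $\min(\epsilon,\beta)$. This proves the first assertion. A point $(t,y,z)\in S$ close to $(t_0,y_0,z_0)$ would have $z\in W\cap C(O)$, so there is no such point. As $A$ is closed, $S$ is closed. ∎

**Lemma 2.2.** *Let $F\subset E^n\times E^m$ be closed and let $p:T\to E^n$ be measurable. If $F(t)=\{u\mid (p(t),u)\in F\}$ is nonempty for every $t\in T$, there is a measurable function $u$ with $u(t)\in F(t)$ on $T$.*

*Proof.* For compact $K\subset E^m$, the projection of $F\cap(E^n\times K)$ on $E^n$ is closed. Hence $\{t\mid F(t)\cap K\neq\emptyset\}$ is measurable. Enumerate the closed dyadic cubes of $E^m$. Let $K_0(t)$ be the first cube of side $1$ meeting $F(t)$. For $j\ge1$, let $K_j(t)$ be the first cube of side $2^{-j}$ contained in $K_{j-1}(t)$ and meeting $F(t)$. By induction, the centres of these cubes are measurable functions of $t$. They converge to a point $u(t)$ of the closed set $F(t)$. ∎

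## 3. A PRELIMINARY LOWER CLOSURE THEOREM FOR A FINITE MEASURE

**Theorem 3.1** (lower closure for one integral). *Let $T,\mu,A,M,f$ be as in §2, and let the sets $Q(t,y)$ have property $Q(\rho+1)$ on $A$. Let $0\le\psi\in L_1(T)$, with $f_0(t,y,u)\ge-\psi(t)$ whenever $(t,y,u)\in M$ and $t\in T$.*

*Let $y,y_k,u_k$ be measurable, with $(t,y_k(t),u_k(t))\in M$ a.e. Let the functions*
$$z_k(t)=(z_k^0,\dots,z_k^r)=f(t,y_k(t),u_k(t))$$
*and $z^1,\dots,z^r$ be integrable. Suppose that*
$$y_k\to y\quad\text{and}\quad z_k^i\to z^i\ \ (i>\rho)\quad\text{in measure}, \tag{3.1}$$
$$\int_P z_k^i\,d\mu\to\int_P z^i\,d\mu\quad\text{for all measurable }P\subset T,\ \ i=1,\dots,r, \tag{3.2}$$
$$a=\liminf_{k\to\infty}\int_T z_k^0\,d\mu<+\infty. \tag{3.3}$$
*Then there is a measurable $u$ such that, a.e. on $T$,*
$$(t,y(t),u(t))\in M,\qquad z^i(t)=f_i(t,y(t),u(t)),\quad i=1,\dots,r,$$
*and $f_0(t,y(t),u(t))$ is integrable, with integral at most $a$.*

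*Proof.* Pass to a subsequence along which (3.3) is a limit and (3.1) holds almost everywhere. After removing a null set, we may assume that these convergences and the constraints on $y_k,u_k$ hold everywhere. Since $A$ is closed, $(t,y(t))\in A$. With $\inf\emptyset=+\infty$, put
$$L(t)=\inf\{\alpha\mid(\alpha,z^1(t),\dots,z^r(t))\in Q(t,y(t))\}\ \ge\ -\psi(t).$$
By (2.1) and the closedness of $S$, for every real $\alpha$,
$$L(t)\le\alpha\iff (t,y(t),\alpha,z^1(t),\dots,z^r(t))\in S. \tag{3.4}$$
In particular $L$ is measurable. We show that $\int_T L\,d\mu\le a$.

*The partition.* Let $h$ be a real integrable function with $h<L$ everywhere. Then
$$\zeta(t)=(h(t),z^1(t),\dots,z^r(t))\notin Q(t,y(t)).$$
By Lemma 2.1 and pointwise convergence, $T$ is covered by the countably many measurable sets
$$\{t\mid \zeta(t)\in W,\ \ (t,y_k(t),w(z_k(t)))\in O\text{ for all }k\ge n\}, \tag{3.5}$$
where $n\ge1$ and $O,W$ are boxes with $W\cap C(O)=\emptyset$. Enumerate these sets and remove from each its predecessors. This gives a measurable partition $P_1,P_2,\dots$ of $T$.

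*The inequality on one piece.* Let $P$ be a piece of positive measure, with data $O,W,n$, and let a bar denote the mean over $P$. On $P$ we have $\zeta(t)\in W$, and $z_k(t)\in C(O)$ for $k\ge n$. Since $W$ is a box and $C(O)$ is closed and convex,
$$\bar\zeta\in W,\qquad (\bar z_k^0,\bar z_k^1,\dots,\bar z_k^r)\in C(O)\quad(k\ge n).$$
By (3.2), the points $(\bar h,\bar z_k^1,\dots,\bar z_k^r)$ tend to $\bar\zeta$. For large $k$ they lie in $W$, hence outside $C(O)$. The upper set property then forces $\bar h<\bar z_k^0$. Thus
$$\int_P h\,d\mu\le\int_P z_k^0\,d\mu\qquad\text{for all large }k. \tag{3.6}$$
This also holds for pieces of measure zero.

*Summation.* Since $z_k^0+\psi\ge0$, (3.6) gives, for each $N$,
$$\sum_{j=1}^N\int_{P_j}(h+\psi)\,d\mu\le\lim_{k\to\infty}\int_T(z_k^0+\psi)\,d\mu=a+\int_T\psi\,d\mu.$$
Letting $N\to\infty$, we obtain $\int_T h\,d\mu\le a$. This applies to the integrable functions $h=\min(L,l)-1/l$, $l=1,2,\dots$, which increase to $L$. By monotone convergence, $\int_T L\,d\mu\le a$. So $L$ is integrable, and after removing a null set it is finite.

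*The control.* Let $F$ be the set of all $(t,y,z,u)$ with $(t,y,u)\in M$ that satisfy (2.1). It is closed, because $M$ is closed and $f$ is continuous. By (3.4) with $\alpha=L(t)$, Lemma 2.2 applies to
$$p(t)=(t,y(t),L(t),z^1(t),\dots,z^r(t)).$$
The resulting control $u$ satisfies the constraints and the equations. The measurable function $f_0(t,y(t),u(t))$ lies between $-\psi$ and $L$, so it is integrable, with integral at most $a$. ∎

## 4. THE LOWER CLOSURE THEOREM FOR PROBLEMS WITH DISTRIBUTED AND BOUNDARY CONTROLS

Let $G\subset E^\nu$ be bounded and measurable. Let $\Gamma\subset\partial G$ carry a finite measure $\mu$ for which the relatively Borel sets are measurable.

This includes the setting of [8]. There $\Gamma$ is a closed subset of a finite union of bi-Lipschitz images $t_j(R_j')$ of bounded intervals of $E^{\nu-1}$. Measurable sets correspond under the maps $t_j$, so Borel sets are $\mu$-measurable. Also $\mu(t_j(R'_j))\le K|R'_j|$ for a constant $K$, so $\mu$ is finite.

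On $G$ we use data $A,M,f$ and sets $U(t,y)$, $Q(t,y)$ as in §2. On $\Gamma$ the corresponding data are $B\subset\Gamma\times E^{s'}$, $\mathring M\subset B\times E^{m'}$ and $g=(g_0,\dots,g_{r'})$, with sections $B(t)$ and $V(t,\mathring y)$. The sets $R(t,\mathring y)\subset E^{r'+1}$ are defined from $g$ and $V$ as in (2.1). The cost is
$$I[y,\mathring y,u,v]=\int_G f_0(t,y(t),u(t))\,dt+\int_\Gamma g_0(t,\mathring y(t),v(t))\,d\mu.$$

**Theorem 4.1** (Cowles' lower closure theorem). *Let $A,B,M,\mathring M$ be closed, $f$ continuous on $M$, and $g$ continuous on $\mathring M$. Let $0\le\rho\le r$ and $0\le\rho'\le r'$. Suppose that the sets $Q(t,y)$ have property $Q(\rho+1)$ on $A$, and that the sets $R(t,\mathring y)$ have property $Q(\rho'+1)$ on $B$. Suppose that $f_0\ge-\psi(t)$ for $t\in G$ and $g_0\ge-\mathring\psi(t)$ for $t\in\Gamma$, where $0\le\psi\in L_1(G)$ and $0\le\mathring\psi\in L_1(\Gamma)$.*

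*Let $y,y_k,z^i,z_k^i$ be integrable and $u_k$ measurable on $G$. Let $\mathring y,\mathring y_k,\mathring z^i,\mathring z_k^i$ be integrable and $v_k$ measurable on $\Gamma$. Assume that, for every $k$,*
$$
\begin{gathered}
y_k(t)\in A(t),\quad u_k(t)\in U(t,y_k(t)),\quad z_k^i(t)=f_i(t,y_k(t),u_k(t))\\
\text{a.e. on }G\ \ (1\le i\le r),\qquad f_0(\cdot,y_k,u_k)\in L_1(G),
\end{gathered}\tag{4.1}
$$
$$
\begin{gathered}
\mathring y_k(t)\in B(t),\quad v_k(t)\in V(t,\mathring y_k(t)),\quad \mathring z_k^i(t)=g_i(t,\mathring y_k(t),v_k(t))\\
\mu\text{-a.e. on }\Gamma\ \ (1\le i\le r'),\qquad g_0(\cdot,\mathring y_k,v_k)\in L_1(\Gamma).
\end{gathered}\tag{4.2}
$$
*Assume further that:*

*(i) in $L_1(G)$, $y_k\to y$ strongly, and $z_k^i\to z^i$ weakly for $1\le i\le\rho$ and strongly for $\rho<i\le r$;*

*(ii) in $L_1(\Gamma)$, $\mathring y_k\to\mathring y$ strongly, and $\mathring z_k^i\to\mathring z^i$ weakly for $1\le i\le\rho'$ and strongly for $\rho'<i\le r'$;*

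*(iii) $\liminf_{k\to\infty}I[y_k,\mathring y_k,u_k,v_k]\le a_0<+\infty$.*

*Then there are a measurable $u$ on $G$ and a $\mu$-measurable $v$ on $\Gamma$ such that (4.1) and (4.2) hold with the index $k$ omitted, and*
$$I[y,\mathring y,u,v]\le a_0.$$

*Proof.* Let $a$ and $\mathring a$ be the lower limits of the two integrals in $I[y_k,\mathring y_k,u_k,v_k]$. Both sequences of integrals are bounded below. Hence $a+\mathring a\le a_0$ by (iii), and both numbers are finite. Strong convergence in $L_1$ implies convergence in measure, and either strong or weak convergence implies (3.2). Theorem 3.1 therefore applies to $G$ with Lebesgue measure and to $\Gamma$ with the measure $\mu$. It gives the required controls $u$ and $v$, with costs at most $a$ and $\mathring a$. ∎

**Remark 1.** The same proof applies to any finite number of sets, each with its own finite measure and control system. The inclusion $\Gamma\subset\partial G$ plays no part. Compare [8, §4, Remark 2].

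**Remark 2.** Taking means mixes different values of $t$, so the proof uses property $Q(\rho+1)$ jointly in $(t,y)$, exactly as Cowles assumes it. The method based on Mazur's theorem works at fixed $t$, and also gives variants in which the property is required only with respect to $y$ (see [6,7]). Those variants are not claimed here.

**Example.** The following case shows the role of the variable $w$ in (3.5). Let $T=(0,2\pi)$ with Lebesgue measure, $A=[0,2\pi]\times\{0\}$, $U=E^1\times\{-1,1\}$, and $f=((u^1)^2,u^1,u^2)$. The set
$$Q=\{z\mid z^0\ge(z^1)^2,\ z^2=\pm1\}$$
consists of two convex sheets and has property $Q(2)$, so $\rho=1$. A small box $O$ selects at most one sheet.

For $u_k=(\sin kt,1)$, Theorem 3.1 gives $u=(0,1)$, with cost $0<a=\pi$. For $u_k=(0,\operatorname{sgn}\sin kt)$, the component $z_k^2$ converges only weakly, and its limit $0$ is produced by no control. Thus the convergence in measure of the components $i>\rho$ cannot be dropped.
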